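# Correcting Bartlett factor-score error for nonparametric latent effects in double machine learning: A sharp threshold for root-N inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Croon-DML (Song & Hong, 2026a) gives root-$N$ inference on a structural coefficient when latent covariates are replaced by Bartlett factor scores, provided that these covariates act linearly. We remove the linearity restriction. The proposed estimator, Twin-DML, splits each factor score into two scores with independent errors and solves a cross-fitted estimating equation in their kernel features. With normal indicator errors it is consistent for all square-integrable latent effects. It is asymptotically normal when the effects on the focal predictor and the outcome are smooth at Gaussian scales $\Gamma_D$ and $\Gamma_Y$ with $\Gamma_D^{-1}+\Gamma_Y^{-1}\prec\Omega^{-1}$, where $\Omega$ is the factor-score error covariance. The latent distribution is unspecified, the measurement model is estimated, and the observed covariates are handled by machine learning. When the effects are linear, the estimator has the same influence function as Croon-DML. The threshold is sharp: if $\kappa=\lambda_{\max}\{\Omega(\Gamma_D^{-1}+\Gamma_Y^{-1})\}$ exceeds 1, every estimator loses a power of $N$ in the worst case. For equal scales the minimax rate is then $N^{-1/(2\kappa)+o(1)}$, which Twin-DML attains without knowing $\kappa$. A version based on two blocks of indicators allows unknown nonnormal errors.

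## 1. Introduction

Observational research routinely adjusts for constructs such as motivation or anxiety, and there is seldom a reason to believe that they act linearly. An analyst with a few indicators per construct then faces two biases. A flexible regression on factor scores leaves the confounding that the scores miss, and a linear latent-variable correction leaves the nonlinear confounding. Song and Hong (2026b) quantify both. In their design the second bias is 0.153 for a coefficient of 0.30, whatever the reliability.

Three literatures bear on this problem. The first corrects the moments of factor scores (Croon, 2002), including those of prespecified polynomial terms (Wall & Amemiya, 2000; Rosseel et al., 2025). Song and Hong (2026a) combined this correction with double/debiased machine learning (DML; Chernozhukov et al., 2018). Their Theorem 4 establishes asymptotic normality for linear latent effects, and they list nonlinear effects as open.

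The second literature is deconvolution. Under normal error, regression functions of finite smoothness can be learned only at logarithmic rates (Fan & Truong, 1993), although sufficiently smooth parametric models can be estimated at the root-$N$ rate (Stefanski, 1989; Butucea & Taupin, 2008). Liang (2000) treats a mismeasured covariate in the nonparametric part of a partially linear model. For normal error, his result takes the focal predictor to be independent of that covariate, which excludes confounding.

The third is proximal inference, which represents latent effects by bridge functions of two proxies (Miao et al., 2018; Cui et al., 2024). Its nonparametric limit theory uses source conditions or bounds on ill-posedness (Ghassami et al., 2022; Bennett et al., 2023a, 2023b), and these involve the unknown latent distribution. We know of no result that says how smooth unknown latent effects must be, for given indicators, to permit root-$N$ inference on the structural coefficient.

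This article gives that condition and shows that it cannot be weakened. First, we extend the asymptotic normality theorem of Song and Hong (2026a) to nonparametric latent effects, which may interact with each other and with observed covariates (Theorem 3). The extension has no first-order cost when the effects are linear (Corollary 1). Second, we prove a matching impossibility result and, for equal scales, find the optimal exponent beyond the threshold (Theorem 4).

Several ingredients are borrowed. Splitting a normal variable by adding and subtracting noise is data fission (Tian & Taylor, 2018; Leiner et al., 2021), and a related use of auxiliary noise appears in corrected scores (Novick & Stefanski, 2002). Using some indicators as instruments for others follows Bollen (1996). The regularized equation is a kernel moment estimator (Mastouri et al., 2021; see also Florens & Lapenta, 2023). The lower bounds combine oscillating perturbations (Fan, 1991) with the idea of perturbing the covariate density along with both regression functions (Robins et al., 2009).

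## 2. Background and definitions

### *2.1 Structural model and smoothness*

We observe $N$ independent copies of an outcome $Y$, a focal predictor $D$, covariates $Z$, and indicators $X$ of a latent vector $\eta\in\mathbb R^J$. The structural model is

$$D=h_D(Z)+g_D(\eta,Z)+v,\qquad Y=\theta_0D+h_Y(Z)+g_Y(\eta,Z)+e, \tag{1}$$

with $E(v\mid\eta,Z)=0$, $E(e\mid D,\eta,Z)=0$, and all four functions unknown. Each *latent effect* $g_D,g_Y$ has the form

$$g(\eta,Z)=\langle G(\eta),\psi(Z)\rangle,\qquad E\|G(\eta)\|^2<\infty, \tag{2}$$

where $\psi$ is a known bounded map into a separable Hilbert space $\mathcal G$. The basic case $\psi\equiv1$ allows any square-integrable function of $\eta$. Other choices, such as a bounded kernel feature map, allow moderation by $Z$. By shrinking $\mathcal G$, we may assume that $\langle y,\psi(Z)\rangle=0$ almost surely only for $y=0$.

A circle denotes residualization, as in $Y^\circ=Y-E(Y\mid Z)$. We write $\ell_0(Z)=E(Y\mid Z)$ and $m_0(Z)=E(D\mid Z)$.

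Fix integers $r_0\ge1$ and $r>r_0+J/2+1$, and let $\xi\sim N(0,I_J)$. A latent effect is *smooth at scale* $\Gamma\succ0$ if

$$G(x)=E\,F(x+\Gamma^{1/2}\xi)\quad\text{for some measurable }F\text{ with }\|F(x)\|\le C(1+|x|)^{r_0}. \tag{3}$$

Because $F$ is otherwise arbitrary, this class is infinite-dimensional. Polynomials of degree at most $r_0$ and trigonometric polynomials are smooth at every scale. For $J=1$, a normal ogive with slope $\alpha$ is smooth at scale $\alpha^{-2}$.

### *2.2 Measurement model and twin scores*

The measurement model is $X=\tau+\Lambda\eta+\varepsilon$, with $E\eta=0$, $\mathrm{Var}(\eta)=\Phi\succ0$, $E\varepsilon=0$, $\mathrm{Var}(\varepsilon)=\Theta\succ0$, and $\Lambda$ of full column rank. Its free parameters form the vector $\vartheta$. The Bartlett score is

$$S=\Omega\Lambda'\Theta^{-1}(X-\tau)=\eta+U,\qquad \mathrm{Var}(U)=\Omega=(\Lambda'\Theta^{-1}\Lambda)^{-1}.$$

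*Twin scores* are two scores $S_j=\eta+U_j$, $j=1,2$, with independent errors. Let $\Omega_j=\mathrm{Var}(U_j)$. We use two constructions.

*Normal twins.* If $\varepsilon$ is normal, fix a matrix $Q\succ0$, generate $\xi$ independently of the data, and put

$$S_1=S+\Omega^{1/2}Q^{1/2}\xi,\qquad S_2=S-\Omega^{1/2}Q^{-1/2}\xi. \tag{4}$$

The errors are jointly normal and uncorrelated, with $\Omega_1=\Omega^{1/2}(I+Q)\Omega^{1/2}$ and $\Omega_2=\Omega^{1/2}(I+Q^{-1})\Omega^{1/2}$.

*Block twins.* If the indicators form two blocks with independent errors and loading matrices of full column rank, let $S_j$ be the Bartlett score of block $j$.

Both constructions divide the information in the indicators between the twins:

$$\Omega_1^{-1}+\Omega_2^{-1}=\Omega^{-1}. \tag{5}$$

### *2.3 Assumptions*

The sample is split into a fixed number $K\ge2$ of folds $I_k$ whose sizes differ by at most one.

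**A1. Measurement model and moments.** The measurement model is correct and $E(Y^4+D^4+|\eta|^{4r+8})<\infty$. The training-fold estimates satisfy
$$\hat\vartheta_k-\vartheta_0=|I_k^c|^{-1}\sum_{i\notin I_k}\iota(X_i)+o_p(N^{-1/2}),$$
where $\iota$ has mean zero and finite variance.

**A2. Indicator errors.** $\varepsilon$ is independent of $(Y,D,Z,\eta)$, and one of the following holds.

- (N) $\varepsilon$ is normal, and normal twins are used.
- (B) Block twins are used, and the error vector of each block is infinitely divisible with finite moments of all orders.

The error distributions in (B) are unknown. Independent normal, Laplace, logistic, and centered gamma errors all qualify.

**A3. Variation.** $\sigma_v^2=\mathrm{Var}(v)>0$, and for almost every $z$ the distribution of $\eta$ given $Z=z$ has support $\mathbb R^J$. Under (N), a support of positive Lebesgue measure is enough.

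### *2.4 Terminology*

The *roughness index* of scales $\Gamma_D,\Gamma_Y$ is

$$\kappa=\lambda_{\max}\{\Omega(\Gamma_D^{-1}+\Gamma_Y^{-1})\}, \tag{6}$$

so $\kappa<1$ means $\Gamma_D^{-1}+\Gamma_Y^{-1}\prec\Omega^{-1}$.

Let $\mathcal H$ be the Hilbert space of functions on $\mathbb R^J$ with $f(0)=0$ and finite weighted Sobolev norm $\|f\|=\|(1+|x|^2)^{-r/2}f\|_{H^r}$. Its *feature map* $\varphi$ is defined by $f(x)=\langle f,\varphi(x)\rangle$. Since $r>J/2+2$, this map is twice continuously differentiable and

$$\|\partial^\nu\varphi(x)\|\le C(1+|x|)^r,\qquad|\nu|\le2. \tag{7}$$

We identify $\mathcal H\otimes\mathcal G$ with the corresponding space of $\mathcal G$-valued functions. Put $\mathcal V=\mathbb R\oplus(\mathcal H\otimes\mathcal G)$ and $e_1=(1,0)\in\mathcal V$. As an operator, $u\otimes w$ maps $a$ to $\langle w,a\rangle u$.

For normal twins, $E_\xi$ averages over one individual's auxiliary noise, either exactly or over a fixed number of draws. For block twins it is the identity. The letter $C$ denotes constants that may change from line to line.

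## 3. Twin-DML

### *3.1 Bias of Croon-DML under nonlinear latent effects*

Let $\tilde g$ be the residual from the linear projection of $g^\circ$ on $\eta^\circ$. The population solution $\theta_C$ of Croon-DML satisfies

$$\theta_C-\theta_0=\frac{E(\tilde g_D\tilde g_Y)}{\sigma_v^2+E(\tilde g_D^2)} \tag{8}$$

(Section S1.1; compare equation (5) of Song & Hong, 2026b). This bias does not involve $\Omega$, so better indicators do not reduce it.

### *3.2 Corrected estimating equation and identification*

Define

$$V_j=(D,\ \varphi(S_j)\otimes\psi(Z)),\qquad W_j=V_j^\circ,\qquad A_0=E(W_1\otimes W_2),\qquad b_0=E(W_1Y^\circ).$$

The estimating equation and its adjoint are

$$A_0a=b_0,\qquad A_0^*u=e_1. \tag{9}$$

This generalizes Croon's correction. If $\varphi$ is replaced by the identity and $\psi\equiv1$, then $A_0$ is the corrected moment matrix of Croon-DML, because exact integration in equation (4) gives $E_\xi(S_1S_2')=SS'-\Omega$. Solvability of the adjoint equation is a range condition of the type studied by Severini and Tripathi (2012).

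**Theorem 1 (Identification).** Suppose that A1–A3 and equations (1)–(2) hold.

(a) $A_0$ and $A_0^*$ are injective, and any solution of $A_0a=b_0$ has first coordinate $\theta_0$.

(b) If $g_D$ and $g_Y$ are smooth at scales

$$\Gamma_D\succ\Omega_1,\qquad\Gamma_Y\succ\Omega_2, \tag{10}$$

then the equations in (9) have solutions $a_0$ and $u_0$.

(c) For normal twins, the set of matrices $Q$ satisfying (10) is open. It is nonempty if and only if $\kappa<1$ (Section S1.2).

### *3.3 Cross-fitted estimation procedure*

For each fold $k$, fit the measurement model in the training folds and compute the twin scores. In the same folds, learn $\ell_0$, $m_0$, and $q_j(Z)=E\{\varphi(S_j)\mid Z\}$. In the held-out fold, form $\hat Y_i^\circ=Y_i-\hat\ell_k(Z_i)$ and

$$\hat W_{ji}=\bigl(D_i-\hat m_k(Z_i),\ \{\varphi(\hat S_{ji})-\hat q_{jk}(Z_i)\}\otimes\psi(Z_i)\bigr).$$

Pool the folds to obtain

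$$\hat A=N^{-1}\sum_iE_\xi(\hat W_{1i}\otimes\hat W_{2i}),\qquad\hat b=N^{-1}\sum_iE_\xi(\hat W_{1i})\hat Y_i^\circ.$$

For a penalty $\lambda>0$, put

$$\hat a=(\hat A^*\hat A+\lambda^2)^{-1}\hat A^*\hat b,\qquad\hat u=(\hat A\hat A^*+\lambda^2)^{-1}\hat Ae_1,\qquad\hat\theta=\langle e_1,\hat a\rangle. \tag{11}$$

We call $\hat\theta$ the Twin-DML estimator. With one pair of twins per individual it equals $\hat D^{\circ\prime}(\mathbf K_1\mathbf K_2+N^2\lambda^2I)^{-1}\mathbf K_1\hat Y^\circ$, where $\mathbf K_j$ is the Gram matrix of the $\hat W_{ji}$.

**A4. Learners.** The errors of $\hat\ell_k,\hat m_k,\hat q_{1k},\hat q_{2k}$ are $o_p(1)$ in $L_4$.

The relevant product of $L_2$ errors is

$$\rho_N=\max_k\bigl(\|\hat m_k-m_0\|_2+\|\hat q_{1k}-q_1\|_2\bigr)\bigl(\|\hat\ell_k-\ell_0\|_2+\|\hat m_k-m_0\|_2+\|\hat q_{2k}-q_2\|_2\bigr).$$

### *3.4 Consistency and asymptotic normality*

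**Theorem 2 (Consistency without smoothness).** Suppose that A1, A2, A4, and equations (1)–(2) hold, that $\sigma_v^2>0$, and that $U_1$ and $U_2$ have the same distribution (for normal twins, $Q=I$). If $\lambda\to0$ and $N^{-1/2}+\rho_N=O_p(\lambda)$, then $\hat\theta\to_p\theta_0$ (Section S1.4).

For the main theorem, let $\dot V_j$ be the derivative of $V_j$ with respect to $\vartheta$, and define

$$R_D=\langle u_0,W_1\rangle,\qquad R_Y=Y^\circ-\langle a_0,W_2\rangle,\qquad J_\vartheta=E\{\langle u_0,\dot V_1\rangle R_Y-R_D\langle a_0,\dot V_2\rangle\}.$$

**Theorem 3 (Asymptotic normality with nonparametric latent effects).** Suppose that A1–A4 and equations (1)–(2) hold, that $\rho_N=o_p(N^{-1/2})$, and that $\lambda=cN^{-1/2}$ for any fixed $c>0$. Suppose that both equations in (9) are solvable, as they are under condition (10). Then

$$\sqrt N(\hat\theta-\theta_0)=N^{-1/2}\sum_i\mathrm{IF}_i+o_p(1)\to_dN(0,\sigma^2),\qquad\mathrm{IF}=E_\xi(R_DR_Y)+J_\vartheta\,\iota(X), \tag{12}$$

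where $\sigma^2=E(\mathrm{IF}^2)$. For block twins, $J_\vartheta=0$.

Let $\hat\sigma^2$ be the mean square of the sample analogue of $\mathrm{IF}$, computed from $\hat a$, $\hat u$, the cross-fitted residuals, and estimates $\hat\iota_i$ with $N^{-1}\sum_i|\hat\iota_i-\iota(X_i)|^2\to_p0$. Then $\hat\sigma^2\to_p\sigma^2$. If $\mathrm{Var}(e\mid D,\eta,Z)>0$ almost surely, then $\sigma^2>0$ and Wald intervals have asymptotically nominal coverage (Section S1.5).

The theorem requires neither a convergence rate for the estimated latent effects nor a lower bound on the singular values of $A_0$.

**Corollary 1 (No first-order cost under linearity).** In Theorem 3, use normal twins, exact integration, and $\psi\equiv1$. If the latent effects are linear, then for every $Q$ the influence function (12) is that of the Croon-DML estimator of $\theta_0$.

The default $Q=I$ covers all effects with $\Gamma_D,\Gamma_Y\succ2\Omega$. The rest of the region $\kappa<1$ can also be reached without knowing the scales. Let $Q_1,Q_2,\dots$ list a countable dense set of positive definite matrices, each infinitely often. Draw $\upsilon$ uniformly from $(1,2)$, independently of the data. Select the first $l\le N$ for which the estimates based on $Q_l$ satisfy $\|\hat a\|+\|\hat u\|\le\upsilon l$, or $l=1$ if there is none.

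**Corollary 2 (Unknown scales).** Under A2(N), suppose that the latent effects are smooth at some scales with $\kappa<1$, and that the conditions of Theorem 3 other than solvability hold for each $Q_l$. For the selected $l$, $\sqrt N(\hat\theta-\theta_0)/\hat\sigma\to_dN(0,1)$ (Section S1.5).

### *3.5 Sharpness of the threshold*

The obstacle at $\kappa=1$ is present even without observed covariates and with known measurement parameters. Fix these parameters and a sufficiently large constant $M$. Let $\mathcal P(\Gamma_D,\Gamma_Y)$ contain the distributions satisfying equation (1), A2(N), and A3 for which:

- $Z$ is absent, $\psi\equiv1$, and $h_D=h_Y=0$;
- $\sigma_v^2\ge1/M$ and $E(Y^4+D^4+|\eta|^{4r+8})\le M$;
- $g_D$ and $g_Y$ satisfy equation (3) at scales $\Gamma_D$ and $\Gamma_Y$, with $\sup|F|\le M$.

A rate $\epsilon_N$ is *attained* if $\hat\theta-\theta_0=O_p(\epsilon_N)$ uniformly over this class. It is a *lower bound* if

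$$\liminf_{N\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P}P\{|\tilde\theta-\theta_0(P)|\ge\epsilon_N\}\ge\tfrac12,$$

where the infimum is over all estimators. In this setting Twin-DML uses training-fold means as learners and $\lambda=N^{-1/2}$.

**Theorem 4 (Sharp threshold and optimal exponent).**

(a) If $\kappa<1$, Twin-DML with any $Q$ satisfying (10) attains $N^{-1/2}$.

(b) If $\kappa>1$, then $N^{-1/2+\delta}$ is a lower bound for some $\delta>0$.

(c) If $\Gamma_D=\Gamma_Y$ and $\kappa\ge1$, Twin-DML with $Q=I$ attains $N^{-1/(2\kappa)}(\log N)^C$, and $N^{-1/(2\kappa)}\exp(-C\sqrt{\log N})$ is a lower bound (Sections S1.6–S1.7).

For two equally informative blocks, $\Omega_1=\Omega_2=2\Omega$. With equal scales, condition (10) is then again $\kappa<1$. In that case, not knowing the error distribution in A2(B) leaves the threshold unchanged.

### *3.6 Learning the conditional means and noise fitting*

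The targets $q_j$ take values in a Hilbert space. When $Z$ affects only the location of $\eta$, an ordinary learner of $q_0(Z)=E(\eta\mid Z)$ is enough to estimate them.

**Proposition 1 (Ordinary learners suffice in a location model).** Suppose that A1–A2 hold, that $\eta-q_0(Z)$ is independent of $Z$, and that $q_0$ is bounded. Let $\hat q$ be a uniformly bounded, $L_2$-consistent learner computed from one half of the training data only. On the other half, of size $n$, put

$$\hat q_j(z)=n^{-1}\sum_i\varphi\{\hat q(z)+\hat S_{ji}-\hat q(Z_i)\}.$$

Then $\|\hat q_j-q_j\|_2=O_p(\|\hat q-q_0\|_2+N^{-1/2})$ and $\|\hat q_j-q_j\|_4=o_p(1)$ (Section S1.8).

In this model, therefore, $\rho_N=o_p(N^{-1/2})$ follows from the usual product conditions on $\hat\ell,\hat m,\hat q$.

Song and Hong (2026a) also describe *noise fitting*, a bias that arises because the learner fits the errors in the training scores. Their Croon-DML-R removes it for linear smoothers. Twin scores extend this correction to all learners.

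**Proposition 2 (Noise fitting with arbitrary learners).** Suppose that A2 holds, that $\vartheta$ is known, and that each individual has one pair of twins. Train $\hat\ell,\hat m$ on $(Y,D,Z)$ and $\hat q_j$ on $(S_j,Z)$, with independent random seeds. Let $\mathcal F$ be generated by $(Y_i,D_i,Z_i,\eta_i)_{i\le N}$ and the fits $\hat\ell_k,\hat m_k$. Whenever the expectations exist,

$$E(\hat A\mid\mathcal F)=N^{-1}\sum_iE(\hat W_{1i}\mid\mathcal F)\otimes E(\hat W_{2i}\mid\mathcal F),$$

so no covariance term from the score errors remains. For normal twins, identity features, $\psi\equiv1$, and the same prespecified linear smoothers for both twins, averaging $\hat A$ over all auxiliary draws gives exactly the Croon-DML-R matrix (Section S1.8).

## 4. Analytic illustration

Consider one latent covariate with unit variance, so that the score reliability is $1/(1+\Omega)$. Suppose that $g_D$ and $g_Y$ are sums of a polynomial of degree at most $r_0$ and any finite number of normal ogives, with slopes at most $\alpha_D$ and $\alpha_Y$ in absolute value. The condition $\kappa<1$ becomes

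$$\alpha_D^2+\alpha_Y^2<\frac{\text{reliability}}{1-\text{reliability}}.$$

**Table 1.** The threshold and the optimal exponent by reliability

| Reliability | $\Omega$ | Common slope at which $\kappa=1$ | $\kappa$ at slope 1.5 | Optimal exponent at slope 1.5 |
|---|---|---|---|---|
| .60 | 0.667 | 0.87 | 3.000 | 0.167 |
| .70 | 0.429 | 1.08 | 1.929 | 0.259 |
| .80 | 0.250 | 1.41 | 1.125 | 0.444 |
| .90 | 0.111 | 2.12 | 0.500 | 0.500 |

*Note.* The exponent is $1/\{2\max(1,\kappa)\}$. It refers to the whole class of effects that are smooth at scale $1.5^{-2}$.

The quadratic and cubic effects of Song and Hong (2026b) satisfy condition (10) at every reliability when $r_0\ge3$. Their saturating effect $\eta^2/(1+\eta^2)$ has complex poles and is not smooth at any scale. For that effect we obtain consistency from Theorem 2.

## 5. Discussion

With linear latent effects, low reliability increases the asymptotic variance of a corrected estimator. With unknown nonlinear effects, it also determines the attainable rate. Equation (5) explains why. Each of the two latent effects needs a share of the information $\Lambda'\Theta^{-1}\Lambda$, and Theorem 4 shows that no estimator avoids this division. Adding indicators can therefore improve the exponent of $N$.

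Four limitations remain.

1. A2 is stronger than the moment conditions that suffice for linear effects. Outside the location model, the rate required of $\hat q_j$ is also stronger than a rate for the conditional mean of $\eta$.
2. The lower bounds take the worst case over latent distributions with a given covariance and bounded moments. A narrower family, such as normal distributions, may permit a more favorable threshold.
3. We have not settled efficiency, whether the exact rate $N^{-1/2}$ is attainable at $\kappa=1$, or the optimal exponent for unequal scales with $\kappa>1$.
4. The coverage statements hold at each fixed distribution. No simulations were run, and the constant $c$ in the penalty may matter in small samples.

## 6. Conclusion

The factor-score correction for partially linear DML extends to latent effects of unknown form. Under normal indicator errors, root-$N$ inference is available when $\Gamma_D^{-1}+\Gamma_Y^{-1}\prec\Omega^{-1}$. If this inequality is strictly reversed in any direction, no estimator attains the root-$N$ rate uniformly.

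## Supporting Information

### S1. Theoretical derivations

***S1.1 Bias of Croon-DML (equation (8))***

By A2, the corrected population moments equal those of the linear regression of $Y^\circ$ on $(D^\circ,\eta^\circ)$. Projecting out $\eta^\circ$ turns $D^\circ$ into $v+\tilde g_D$ and $Y^\circ-\theta_0D^\circ$ into $e+\tilde g_Y$. The coefficient in the regression of the second variable on the first is the right side of equation (8).

***S1.2 Identification (Theorem 1)***

Let $\mathcal L$ be the $L_2$ closure of the variables $tD^\circ+g^\circ$, with $t\in\mathbb R$ and $g$ of the form (2). Define bounded operators $T_j:\mathcal V\to\mathcal L$ by $T_ja=E(\langle a,W_j\rangle\mid D,\eta,Z)$. Explicitly,

$$T_j(t,f)=tD^\circ+\bar f_j^\circ,\qquad\bar f_j(x,z)=\langle Ef(x+U_j),\psi(z)\rangle.$$

The variables $v^\dagger=v/\sigma_v^2=(D^\circ-g_D^\circ)/\sigma_v^2$ and $Y^\dagger=\theta_0D^\circ+g_Y^\circ$ belong to $\mathcal L$. Given $(D,\eta,Z)$, the variables $W_1,W_2,Y$ are independent. Also, $v$ is orthogonal to all functions of $(\eta,Z)$. Hence

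$$A_0=T_1^*T_2,\qquad b_0=T_1^*Y^\dagger,\qquad e_1=T_2^*v^\dagger,\qquad\theta_0=E(v^\dagger Y^\dagger). \tag{S1}$$

**Lemma S1.** Under A1–A2:

(i) If $g$ is smooth at a scale $\Gamma\succ\Omega_j$, then $g^\circ=T_j(0,f)$ for some $f$. The norm of $f$ is at most a fixed multiple of the constant in (3).

(ii) $T_j$ has dense range in $\mathcal L$.

(iii) If A3 also holds, $T_j$ is injective.

*Proof.* (i) The error $U_j$ is infinitely divisible, has mean zero, and has all moments. Its characteristic function $\chi_j$ therefore satisfies

$$\log\chi_j(t)=-\tfrac12t'\Sigma_jt+\int\{\exp(it'x)-1-it'x\}\,\nu_j(dx),$$

where $\Omega_j=\Sigma_j+\int xx'\nu_j(dx)$ and $\int|x|^n\nu_j(dx)<\infty$ for all $n\ge2$. This is the Lévy–Khintchine formula together with its moment criterion (Sato, 1999, Theorems 8.1 and 25.3).

Since $1-\cos y\le y^2/2$, we have $|\chi_j(t)|\ge\exp(-t'\Omega_jt/2)$. Every derivative of $\log\chi_j$ of positive order is $O(1+|t|)$. It follows that $\exp(-t'\Gamma t/2)/\chi_j(t)$ is a Schwartz function. It is thus the Fourier transform of a real Schwartz function $k_\Gamma$ whose convolution with the law of $U_j$ is $N(0,\Gamma)$.

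Put $f_1(x)=\int F(x+y)k_\Gamma(y)\,dy$. Fubini's theorem gives $Ef_1(x+U_j)=G(x)$. Derivatives can be placed on $k_\Gamma$, so $f_1$ and all its derivatives are $O\{(1+|x|)^{r_0}\}$. Because $r>r_0+J/2$, the function $f=f_1-f_1(0)$ lies in $\mathcal H\otimes\mathcal G$ with the stated bound. Subtracting $f_1(0)$ changes $\bar f_j$ only by a function of $Z$, which residualization removes.

(ii) Let $R\in\mathcal L$ be orthogonal to the range. Then $E(R\mid Z)=0$ and $E(RD)=0$. Take $f=\{f_0-f_0(0)\}y$ with $f_0\in C_c^\infty$ and $y\in\mathcal G$. Orthogonality gives $E\{R\langle y,\psi(Z)\rangle f_0(\eta+U_j)\}=0$. The corresponding finite signed measure on $\mathbb R^J$ vanishes, and so does its Fourier transform:

$$\chi_j(t)\,E\{R\langle y,\psi(Z)\rangle\exp(it'\eta)\}=0\quad\text{for all }t.$$

As $\chi_j$ has no zeros, $E\{R\psi(Z)\mid\eta\}=0$. Hence $R$ is orthogonal to every $g$ of the form (2), and therefore to all of $\mathcal L$. Thus $R=0$.

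(iii) Suppose that $T_j(t,f)=0$. Multiplying by $v$ and taking expectations gives $t=0$. Thus $\bar f_j(\eta,Z)=c(Z)$ almost surely for some function $c$. For almost every $z$, the continuous function $\bar f_j(\cdot,z)$ equals $c(z)$ on the conditional support of $\eta$. By A3 it equals $c(z)$ everywhere; under (N) this uses the fact that it is real analytic.

Let $f_z(x)=\langle f(x),\psi(z)\rangle$, a continuous function of polynomial growth. Integrating against $k_\Gamma$ for any $\Gamma\succ\Omega_j$ gives $Ef_z(x+\Gamma^{1/2}\xi)=c(z)$ for all $x$. Completeness of the normal location family implies that $f_z$ is constant, and $f_z(0)=0$. So for each $x$, $\langle f(x),\psi(Z)\rangle=0$ almost surely, which gives $f=0$. ∎

By (ii), $T_j^*$ is injective. Together with (iii) and equation (S1), this makes $A_0$ and $A_0^*$ injective. It also shows that the equations in (9) are equivalent to

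$$T_2a=Y^\dagger,\qquad T_1u=v^\dagger. \tag{S2}$$

The first implies $\langle e_1,a\rangle=E(v^\dagger Y^\dagger)=\theta_0$, which proves (a). Part (i) supplies solutions of (S2), which proves (b).

For (c), openness follows by continuity, and (10) and (5) together imply $\kappa<1$. Conversely, suppose that $\Delta=\Omega^{-1}-\Gamma_D^{-1}-\Gamma_Y^{-1}\succ0$. Set $\Omega_1^{-1}=\Gamma_D^{-1}+\Delta/2$. Then $Q=\Omega^{-1/2}\Omega_1\Omega^{-1/2}-I\succ0$, and equation (5) gives $\Omega_2^{-1}=\Gamma_Y^{-1}+\Delta/2$. Both inequalities in (10) hold. ∎

***S1.3 Expansion of the sample moments***

Put $\widetilde W=(W_2,Y^\circ)$ and $\Xi_0=(A_0,b_0)=E(W_1\otimes\widetilde W)$. Let $\hat\Xi=(\hat A,\hat b)$ and $\dot\Xi=E\{\dot V_1\otimes\widetilde W+W_1\otimes(\dot V_2,0)\}$.

**Lemma S2.** Under A1, A2, and A4, in Hilbert–Schmidt norm,

$$\hat\Xi-\Xi_0=N^{-1}\sum_i\{E_\xi(W_{1i}\otimes\widetilde W_i)-\Xi_0+\dot\Xi\,\iota(X_i)\}+o_p(N^{-1/2})+O_p(\rho_N).$$

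The summands are independent and identically distributed, with mean zero and finite second moment.

*Proof.* Each $S_j(\vartheta)$ is affine in $(X,\xi)$, with coefficients that are smooth in $\vartheta$. By (7), the feature part of $V_j(\vartheta)$ and its first two derivatives are bounded near $\vartheta_0$ by $L=C(1+|X|+|\xi|)^{r+2}$, and $EL^4<\infty$. This gives the moment claim.

In fold $k$, write

$$\hat W_1=W_1+\Delta_1-\delta_1,\qquad(\hat W_2,\hat Y^\circ)=\widetilde W+\Delta_2-\delta_2.$$

Here $\Delta_j$ is the change caused by replacing $\vartheta_0$ with $\hat\vartheta_k$, and $\delta_j(Z)$ collects the learning errors. With probability tending to one, $\|\Delta_j\|\le L|\hat\vartheta_k-\vartheta_0|$. Expand the tensor product and average over the fold. Jensen's inequality lets each bound pass through $E_\xi$. Apart from the leading term $W_1\otimes\widetilde W$, there are four groups.

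1. By Taylor's theorem and the law of large numbers, $\Delta_1\otimes\widetilde W+W_1\otimes\Delta_2$ averages to $\dot\Xi(\hat\vartheta_k-\vartheta_0)+o_p(N^{-1/2})$.
2. The term $\Delta_1\otimes\Delta_2$ contributes $O_p(N^{-1})$. By the Cauchy–Schwarz inequality, $\Delta_1\otimes\delta_2$ and $\delta_1\otimes\Delta_2$ contribute $O_p(N^{-1/2})o_p(1)$.
3. Given the training data, $\delta_1\otimes\widetilde W$ has mean zero because $E(\widetilde W\mid Z)=0$. Its average has conditional second moment at most $|I_k|^{-1}\|\delta_1\|_4^2\|\widetilde W\|_4^2=o_p(N^{-1})$. The same argument applies to $W_1\otimes\delta_2$.
4. The conditional expected norm of $\delta_1\otimes\delta_2$ is at most $\|\delta_1\|_2\|\delta_2\|_2\le C\rho_N$.

Finally, A1 gives $\sum_k(|I_k|/N)(\hat\vartheta_k-\vartheta_0)=N^{-1}\sum_i\iota(X_i)+o_p(N^{-1/2})$. ∎

***S1.4 Consistency (Theorem 2)***

Define $\Psi(u,a)=\langle e_1,a\rangle+\langle u,b_0-A_0a\rangle$. Equation (S1) gives

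$$\Psi(u,a)-\theta_0=-E\{(v^\dagger-T_1u)(Y^\dagger-T_2a)\}. \tag{S3}$$

Let $c_N=1+(\|\hat A-A_0\|+\|\hat b-b_0\|)/\lambda$.

**Lemma S3.** If $\|b_0-A_0a\|\le\lambda\|a\|$ and $\|e_1-A_0^*u\|\le\lambda\|u\|$, then

$$|\hat\theta-\Psi(u,a)|\le5c_N^2\lambda\|u\|(1+\|a\|).$$

*Proof.* Put $R=1+\|a\|$, so that $\|\hat b-\hat Aa\|\le c_N\lambda R$. The estimator $\hat a$ minimizes $\|\hat b-\hat A\,\cdot\|^2+\lambda^2\|\cdot\|^2$. Comparing it with $a$ gives $\|\hat a\|\le2c_NR$ and $\|\hat b-\hat A\hat a\|\le2c_N\lambda R$. Hence $\|b_0-A_0\hat a\|\le2c_N^2\lambda R$ and $\|\hat a-a\|\le3c_NR$. Insert these bounds into the identity

$$\hat\theta-\Psi(u,a)=\langle e_1-A_0^*u,\hat a-a\rangle+\langle u,A_0\hat a-b_0\rangle.\qquad∎$$

When $U_1$ and $U_2$ have the same law, $T_1=T_2=T$. For $y\in\mathcal L$, define

$$\mathcal E_\lambda(y)=\min_a\{\|y-Ta\|_2^2+\lambda\|a\|^2\}.$$

Let $a_\lambda$ and $u_\lambda$ be the minimizers for $Y^\dagger$ and $v^\dagger$. Their normal equations are $b_0-A_0a_\lambda=\lambda a_\lambda$ and $e_1-A_0^*u_\lambda=\lambda u_\lambda$. Lemma S3 and equation (S3) therefore give

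$$|\hat\theta-\theta_0|\le6c_N^2\,\mathcal E_\lambda(v^\dagger)^{1/2}\{\lambda^{1/2}+\mathcal E_\lambda(Y^\dagger)^{1/2}\}. \tag{S4}$$

By Lemma S2, $c_N=O_p(1)$. By Lemma S1(ii), $\mathcal E_\lambda(y)\to0$ as $\lambda\to0$ for every $y\in\mathcal L$. This proves Theorem 2. ∎

***S1.5 Asymptotic normality (Theorem 3 and Corollaries 1–2)***

**Lemma S4.** Let $A$ be a bounded operator on a separable Hilbert space, with $A$ and $A^*$ injective. Suppose that $\|\hat A-A\|\to_p0$, that $\lambda\to0$, and that $z=(\hat b-\hat Aa_0)/\lambda$ converges in distribution. Then $\hat a$ in equation (11) satisfies $\|\hat a-a_0\|=o_p(1)$ and $\|\hat b-\hat A\hat a\|=o_p(\lambda)$.

*Proof.* Put $d=\hat a-a_0$ and $y=(\hat b-\hat A\hat a)/\lambda$. Minimality gives $\|y\|^2+\|\hat a\|^2\le\|z\|^2+\|a_0\|^2$, so $y$ and $d$ are $O_p(1)$. The normal equation and the definitions give

$$\hat A^*y=\lambda\hat a,\qquad\hat Ad=\lambda(z-y).$$

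Consequently $A^*y\to_p0$ and $Ad\to_p0$. Evaluating $\langle y,\hat Ad\rangle$ with each of the two equations yields

$$\|y\|^2+\|d\|^2=\langle y,z\rangle-\langle a_0,d\rangle. \tag{S5}$$

Fix $\epsilon>0$. By tightness, $z$ lies in a fixed compact set with probability at least $1-\epsilon$. The range of $A$ is dense, so this set is covered by finitely many balls of radius $\epsilon$ with centers $Ax_1,\dots,Ax_n$. On that event,

$$|\langle y,z\rangle|\le\epsilon\|y\|+\|A^*y\|\max_l\|x_l\|.$$

Since $\epsilon$ is arbitrary, $\langle y,z\rangle\to_p0$. The range of $A^*$ is also dense, so approximating $a_0$ in the same way gives $\langle a_0,d\rangle\to_p0$. Equation (S5) completes the proof. ∎

*Limit distribution.* By Lemma S2 and the Hilbert-space central limit theorem, $\sqrt N(\hat\Xi-\Xi_0)$ converges in distribution. By Theorem 1(a), Lemma S4 applies to $\hat a$. It also applies to $\hat u$, with $(\hat A^*,e_1,u_0)$ in place of $(\hat A,\hat b,a_0)$. Now

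$$\hat\theta-\theta_0=\langle u_0,\hat b-\hat Aa_0\rangle+\langle e_1-\hat A^*u_0,\hat a-a_0\rangle-\langle u_0,\hat b-\hat A\hat a\rangle.$$

The second term is $O_p(N^{-1/2})o_p(1)$ and the third is $o_p(N^{-1/2})$. Applying Lemma S2 to the first term gives equation (12).

*Block twins.* Let $\varepsilon^{(j)}$ be the errors of block $j$, so that $\dot V_j$ is a function of $(\eta,Z,\varepsilon^{(j)})$. Equation (S2) gives

$$E(R_Y\mid D,\eta,Z,\varepsilon^{(1)})=Y^\dagger-T_2a_0=0,\qquad E(R_D\mid\eta,Z,\varepsilon^{(2)})=E(v^\dagger\mid\eta,Z)=0.$$

Both terms of $J_\vartheta$ therefore vanish.

*Variance estimation.* By A4 and the envelope $L$, the differences $\hat W_j-W_j$, $\hat Y^\circ-Y^\circ$, and $\dot V_j(\hat\vartheta_k)-\dot V_j$ have empirical fourth moments that are $o_p(1)$. Because $\hat a$ and $\hat u$ are consistent in norm, the same holds for $\hat R_D-R_D$ and $\hat R_Y-R_Y$. The Cauchy–Schwarz inequality gives $\hat J_\vartheta\to_pJ_\vartheta$ and $N^{-1}\sum_i(\widehat{\mathrm{IF}}_i-\mathrm{IF}_i)^2\to_p0$. Hence $\hat\sigma^2\to_p\sigma^2$.

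Conditioning on $(D,\eta,Z,\varepsilon)$ and any auxiliary draws shows that

$$\sigma^2\ge E\{\mathrm{Var}(e\mid D,\eta,Z)(E_\xi R_D)^2\}.$$

This is positive under the stated condition, because $E(R_D\mid D,\eta,Z)=v^\dagger$ is not almost surely zero. ∎

*Proof of Corollary 1.* Let $g_D=\gamma_0'\eta$ and $g_Y=\beta_0'\eta$. Linear functions belong to $\mathcal H$, so the unique solutions of (S2) are $a_0=(\theta_0,\,x\mapsto\beta_0'x)$ and $u_0=\sigma_v^{-2}(1,\,x\mapsto-\gamma_0'x)$. Equation (4) gives

$$E_\xi(R_DR_Y)=\sigma_v^{-2}\{(D^\circ-\gamma_0'S^\circ)(Y^\circ-\theta_0D^\circ-\beta_0'S^\circ)-\gamma_0'\Omega\beta_0\}.$$

This is the Croon-DML estimating function premultiplied by $\sigma_v^{-2}(1,-\gamma_0')$, the first row of the inverse of its corrected moment matrix. The identity also holds with $S(\vartheta)$ and $\Omega(\vartheta)$ for every $\vartheta$, so the measurement-parameter terms agree as well. ∎

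*Proof of Corollary 2.* Fix $Q_l$. If $A_0a=b_0$ has a solution $a_0$, Lemma S4 gives $\|\hat a\|\to_p\|a_0\|$.

Suppose instead that it has none. For each $B<\infty$, the minimum of $\|A_0^*(b_0-A_0a)\|$ over $\|a\|\le B$ is attained by weak compactness. It is positive because $A_0^*$ is injective. On the event $\|\hat a\|\le B$, however, the normal equation gives $\|A_0^*(b_0-A_0\hat a)\|\le\lambda^2B+o_p(1)$. Hence $\|\hat a\|\to_p\infty$.

The same argument applies to $\hat u$. Thus $\|\hat a\|+\|\hat u\|\to_pn_l$, where $n_l$ is finite exactly when both equations in (9) are solvable. By Theorem 1(c), some matrix with finite $n_l$ occurs in the list, and it occurs infinitely often. So $l^*=\min\{l:n_l\le\upsilon l\}$ is finite.

For all but countably many $\upsilon$, no equality $n_l=\upsilon l$ holds. Given such a value, the selected index equals $l^*$ with probability tending to one. Apply Theorem 3 to $Q_{l^*}$ and integrate over $\upsilon$. ∎

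***S1.6 Upper bounds (Theorem 4(a) and (c))***

With known $\vartheta$ and training-fold means as learners, the moment bounds give $E\|\hat\Xi-\Xi_0\|\le CN^{-1/2}$ uniformly over $\mathcal P$. Thus $c_N=O_p(1)$ uniformly. Also, $|\theta_0|=|E(vY)|/\sigma_v^2\le C$.

For (a), Lemma S1(i) bounds $\|a_0\|$ and $\|u_0\|$ uniformly. Apply Lemma S3 at $(u_0,a_0)$, where $\Psi=\theta_0$.

For (c), let $\Gamma$ be the common scale and put $\alpha=2/\kappa\le2$, so that $\Gamma\succeq\alpha\Omega$. Write $n_\Sigma$ for the $N(0,\Sigma)$ density. Each latent effect is then $g=F_1*n_{\alpha\Omega}$ with $|F_1|\le M$.

Let $\omega$ be a smooth function equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $s\ge1$, define $k_1$ and $k_2$ by their Fourier transforms:

$$\hat k_1(t)=\omega(t'\Omega t-s^2)\exp\{(2-\alpha)t'\Omega t/2\},\qquad\hat k_2(t)=\{1-\omega(t'\Omega t-s^2)\}\exp(-\alpha t'\Omega t/2).$$

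Put $f=F_1*k_1$. Each twin has error covariance $2\Omega$, so $\bar f=f*n_{2\Omega}$ and $g-\bar f=F_1*k_2$. Apply the inequality $\|k\|_1\le C\sum_{|\nu|\le J+1}\|\partial^\nu\hat k\|_1$ to $k_2$ and to the derivatives of $k_1$. This gives

$$\sup|g-\bar f|\le Cs^C\exp(-\alpha s^2/2),\qquad\|f-f(0)\|\le C\max_{|\nu|\le r}\sup|\partial^\nu f|\le Cs^C\exp\{(2-\alpha)s^2/2\}.$$

Choose $s$ with $\exp(-2s^2)=\lambda$. Then $\mathcal E_\lambda(v^\dagger)$ and $\mathcal E_\lambda(Y^\dagger)$ are both at most $C(\log N)^C\lambda^{1/\kappa}$. Equation (S4) gives the claimed rate. ∎

***S1.7 Lower bounds (Theorem 4(b) and (c))***

*A baseline latent density.* Put $n=2r+5$ and

$$p_*(x)\propto\prod_{l=1}^J\left\{\frac{\sin(Hx)_l}{(Hx)_l}\right\}^{2n},$$

where $H$ is the positive multiple of $\Phi^{-1/2}$ that makes the covariance equal to $\Phi$. This density has mean zero and a finite moment of order $4r+8$. Its characteristic function has compact support. Hence, for large $|t|$ and $|c|\le1$, the function $\{1+c\cos(t'x)\}p_*(x)$ is a density with the same mean and covariance. Write $E_*$ for expectation when $\eta\sim p_*$.

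**Lemma S5.** For all $t$ and $z$ in $\mathbb R^J$,
$$|E_*\{\exp(it'\eta)\mid S=z\}|\le C\exp(-t'\Omega t/2+C|t|).$$

*Proof.* Let $\bar p(x)=\prod_l(1+|(Hx)_l|)^{-2n}$. The function $p_*$ is entire, and $|p_*(x+iy)|\le C\exp(C|y|)\bar p(x)$. Completing the square and shifting the contour gives

$$\int\exp(it'x)p_*(x)n_\Omega(z-x)\,dx=\exp(it'z-t'\Omega t/2)\,E\,p_*(z+U+i\Omega t).$$

Since $\bar p(z+U)\le\bar p(z)/\bar p(U)$ and $U$ is normal, the modulus is at most $C\exp(-t'\Omega t/2+C|t|)\bar p(z)$.

For the denominator, restrict $\int p_*(x)n_\Omega(z-x)\,dx$ to the set where $\max_l|(Hx-Hz)_l|\le\pi$. There $n_\Omega(z-x)$ is bounded below, and each coordinate covers full periods of $\sin^{2n}$. The integral is therefore at least $\bar p(z)/C$. ∎

*Reduction to two distributions.* Given a density ratio $w$, functions $g_D,g_Y$, and a coefficient $\theta$, let $\eta$ have density $wp_*$. Let $D,Y\in\{-1,1\}$, with

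$$P(D=d\mid\eta)=\tfrac12(1+dg_D),\qquad P(Y=y\mid D=d,\eta)=\tfrac12\{1+y(\theta d+g_Y)\}.$$

When $g_D,g_Y,\theta$ are uniformly small, this satisfies equation (1) with $\sigma_v^2$ close to 1. Relative to $p_*$ times the uniform law on $\{-1,1\}^2$, the density of $(\eta,D,Y)$ is

$$p=w\{1+dg_D+y(g_Y+\theta g_D)+dy(\theta+g_Dg_Y)\}. \tag{S6}$$

The residual $X-\tau-\Lambda S$ is a linear function of $\varepsilon$ that is uncorrelated with $U$. It is therefore independent of $(S,D,Y)$ and has a fixed law, so it suffices to consider $(S,D,Y)$. The density of these variables relative to the same baseline is $E_*\{p(\eta,d,y)\mid S\}$.

Consider two such distributions $P_0,P_1$ with $p_0\ge1/2$, and let

$$\Delta_N=\sup_{z,d,y}|E_*\{(p_1-p_0)(\eta,d,y)\mid S=z\}|.$$

Their chi-square divergence for one observation is at most $2\Delta_N^2$. If $\Delta_N=o(N^{-1/2})$, the total variation distance between the laws of the $N$ observations tends to zero. Le Cam's two-point argument then makes $|\theta_0(P_1)-\theta_0(P_0)|/2$ a lower bound. Adding independent normal noise to $Y$ gives the same conclusion for continuous outcomes.

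*Proof of (b).* Choose $x_*$ with $x_*'\Omega^{-1}x_*=1$ and $x_*'(\Gamma_D^{-1}+\Gamma_Y^{-1})x_*=\kappa$. For large $s$, put

$$\kappa_D=x_*'\Gamma_D^{-1}x_*,\qquad t_D=s\Gamma_D^{-1}x_*,\qquad\epsilon_D=\exp(-s^2\kappa_D/2),\qquad x_D=t_D'\eta,$$

and define $\kappa_Y,t_Y,\epsilon_Y,x_Y$ in the same way. Then $\kappa_D+\kappa_Y=\kappa$ and $t_D'\Gamma_Dt_D=s^2\kappa_D$. For $t=jt_D+lt_Y$ with integers $j,l\ge1$, the Cauchy–Schwarz inequality gives

$$t'\Omega t\ge(t'x_*)^2\ge s^2\kappa^2. \tag{S7}$$

Let $c=\exp(-C_1s^2)$. Take $C_1>\kappa/2$ large enough that $c\le\exp(-t_Y'\Gamma_Dt_Y/2)$ and $c\le\exp(-t_D'\Gamma_Yt_D/2)$. Define the two distributions as follows.

| | $w$ | $g_D$ | $g_Y$ | $\theta$ |
|---|---|---|---|---|
| $P_0$ | $1$ | $\epsilon_D\cos x_D$ | $\epsilon_Y\cos x_Y$ | $0$ |
| $P_1$ | $1+2c\cos(x_D+x_Y)$ | $\epsilon_D(\cos x_D-c\cos x_Y)$ | $\epsilon_Y(\cos x_Y-c\cos x_D)$ | $\theta_1=c\epsilon_D\epsilon_Y/2$ |

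The function $\cos(t'x)$ satisfies equation (3) with $F(x)=\exp(t'\Gamma t/2)\cos(t'x)$. All four effects therefore have $\sup|F|\le2$, and both distributions belong to $\mathcal P$ for large $s$.

Expand equation (S6) to first order in $c$, using the product-to-sum formula and the identity

$$\cos^2x_D+\cos^2x_Y-2\cos x_D\cos x_Y\cos(x_D+x_Y)=\sin^2(x_D+x_Y).$$

Uniformly in $(\eta,d,y)$, this gives

$$\begin{aligned}p_1-p_0={}&2c\cos(x_D+x_Y)+d\,c\epsilon_D\cos(2x_D+x_Y)+y\,c\epsilon_Y\cos(x_D+2x_Y)\\&+dy\,\theta_1\cos(2x_D+2x_Y)+O(c^2+\theta_1\epsilon_D).\end{aligned}$$

Every displayed frequency satisfies (S7). Since $\theta_1=\tfrac12c\exp(-s^2\kappa/2)$, Lemma S5 yields

$$\frac{\Delta_N}{\theta_1}\le C\left[\exp\{-s^2(\kappa^2-\kappa)/2+Cs\}+\exp\{-(C_1-\kappa/2)s^2\}+\exp(-s^2\kappa_D/2)\right].$$

Because $\kappa>1$, the right side is $o\{\exp(-\delta_0s^2)\}$ for some $\delta_0>0$. Choose $s$ with $\exp\{-(C_1+\kappa/2+\delta_0)s^2\}=N^{-1/2}$. Then $\Delta_N=o(N^{-1/2})$, whereas

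$$\theta_1=\tfrac12N^{-1/2+\delta_1},\qquad\delta_1=\frac{\delta_0}{2C_1+\kappa+2\delta_0}>0.$$

Any $\delta\in(0,\delta_1)$ proves (b). ∎

*Proof of the lower bound in (c).* Choose $t_*$ with $t_*'\Omega t_*=1$ and $t_*'\Gamma t_*=2/\kappa$. Put $x=st_*'\eta$ and $\epsilon=\exp(-s^2/\kappa)$. For $j=0,1$, define $P_j$ by

$$w=1+j\cos2x,\qquad g_D=\frac{2\epsilon\cos x}{2+j},\qquad\theta=-\frac{\epsilon^2}{2+j-\epsilon^2},\qquad g_Y=(1-\theta)g_D.$$

For large $s$, both distributions belong to $\mathcal P$ and $p_0\ge1/2$. In equation (S6), the coefficients of $d$ and of $y$ both equal

$$wg_D=\epsilon\cos x+\frac{j\epsilon}{2+j}\cos3x.$$

The coefficient of $dy$ is $w\{\theta+(1-\theta)g_D^2\}$. It is a combination of $1$, $\cos2x$, and $\cos4x$, and its constant term is $\theta+(1-\theta)\epsilon^2/(2+j)=0$.

Thus $p_1-p_0$ contains only $\cos2x$, $\cos3x$, and $\cos4x$, with bounded coefficients. Lemma S5 gives $\Delta_N\le C\exp(-2s^2+Cs)$. This is $o(N^{-1/2})$ for $s=\tfrac12\sqrt{\log N}+C_2$ with $C_2$ large. The two structural coefficients differ by

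$$\frac{\epsilon^2}{(2-\epsilon^2)(3-\epsilon^2)}\ge\frac{\epsilon^2}{6}\ge2N^{-1/(2\kappa)}\exp(-C\sqrt{\log N}).\qquad∎$$

***S1.8 Learners and noise fitting (Propositions 1–2)***

*Proof of Proposition 1.* The variable $\zeta_j=S_j-q_0(Z)$ is independent of $Z$, so $q_j(z)=E\varphi\{q_0(z)+\zeta_j\}$. Its empirical version $\tilde q_j(z)=n^{-1}\sum_i\varphi\{q_0(z)+\zeta_{ji}\}$ satisfies $E\|\tilde q_j-q_j\|_2^2\le C/n$.

Let $\delta=\hat q-q_0$, and let $L$ be the envelope of Section S1.3. By (7) and the mean value inequality, with probability tending to one,

$$\|\hat q_j(z)-\tilde q_j(z)\|\le Cn^{-1}\sum_iL_i\{|\delta(z)|+|\delta(Z_i)|+|\hat\vartheta_k-\vartheta_0|\}.$$

Independence of the halves gives $n^{-1}\sum_i|\delta(Z_i)|^2=O_p(\|\delta\|_2^2)$. The Cauchy–Schwarz inequality now yields the $L_2$ rate. Moreover, $\sup_z\|\hat q_j(z)-q_j(z)\|\le C(n^{-1}\sum_iL_i+EL)=O_p(1)$, so $L_2$ consistency implies $L_4$ consistency. ∎

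*Proof of Proposition 2.* Given $\mathcal F$, the residual $\hat W_{ji}$ depends only on $(U_{jl})_{l\le N}$ and on the seeds used for $\hat q_j$. These inputs are independent for $j=1$ and $j=2$, so the conditional expectation factorizes.

For linear smoothers, let $w_a(Z_i)$ be the weights for score component $a$. By equation (4), the auxiliary terms of the two twins have cross-covariance $-\Omega$ within an individual and zero between individuals. After residualization, they contribute $-\Omega_{ab}\{1+w_a(Z_i)'w_b(Z_i)\}$ on average to entry $(a,b)$ of the latent block. This is the correction in equation (15) of Song and Hong (2026a). ∎

## References

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., & Uehara, M. (2023a). *Inference on strongly identified functionals of weakly identified functions.* arXiv:2208.08291.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., & Uehara, M. (2023b). *Source condition double robust inference on functionals of inverse problems.* arXiv:2307.13793.

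Bollen, K. A. (1996). An alternative two stage least squares (2SLS) estimator for latent variable equations. *Psychometrika, 61.*

Butucea, C., & Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 44.*

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., & Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal, 21.*

Croon, M. (2002). Using predicted latent scores in general latent structure models. In G. A. Marcoulides & I. Moustaki (Eds.), *Latent variable and latent structure models.* Erlbaum.

Cui, Y., Pu, H., Shi, X., Miao, W., & Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association, 119.*

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics, 19.*

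Fan, J., & Truong, Y. K. (1993). Nonparametric regression with errors in variables. *The Annals of Statistics, 21.*

Florens, J.-P., & Lapenta, E. (2023). *Partly linear instrumental variables regressions without smoothing on the instruments.* arXiv:2212.11012.

Ghassami, A., Ying, A., Shpitser, I., & Tchetgen Tchetgen, E. (2022). *Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference.* arXiv:2104.02929.

Leiner, J., Duan, B., Wasserman, L., & Ramdas, A. (2021). *Data fission: Splitting a single data point.* arXiv:2112.11079.

Liang, H. (2000). Asymptotic normality of parametric part in partially linear models with measurement error in the nonparametric part. *Journal of Statistical Planning and Inference, 86.*

Mastouri, A., et al. (2021). Proximal causal learning with kernels: Two-stage estimation and moment restriction. *International Conference on Machine Learning.*

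Miao, W., Geng, Z., & Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika, 105.*

Novick, S. J., & Stefanski, L. A. (2002). Corrected score estimation via complex variable simulation extrapolation. *Journal of the American Statistical Association, 97.*

Robins, J., Tchetgen Tchetgen, E., Li, L., & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics, 3.*

Rosseel, Y., Burghgraeve, E., Loh, W. W., & Schermelleh-Engel, K. (2025). Structural after measurement (SAM) approaches for accommodating latent quadratic and interaction effects. *Behavior Research Methods, 57.*

Sato, K. (1999). *Lévy processes and infinitely divisible distributions.* Cambridge University Press.

Severini, T. A., & Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics, 170.*

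Song, E., & Hong, S. (2026a). *Correcting Bartlett factor-score error for latent covariates in partially linear double machine learning.* arXiv:2610.24564.

Song, E., & Hong, S. (2026b). *Measurement error and nonlinear confounding: Structural equation modeling versus double machine learning.* arXiv:2611.01375.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods, 18.*

Tian, X., & Taylor, J. (2018). Selective inference with a randomized response. *The Annals of Statistics, 46.*

Wall, M. M., & Amemiya, Y. (2000). Estimation for polynomial structural equation models. *Journal of the American Statistical Association, 95.*
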